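# Rank-One Maximum Likelihood PCA Under Asymmetric Laplace Noise: A Sharp Threshold and a Manufactured Outlier

Claude

*Autonomous unpublished manuscript*

This article studies what the asymmetric Huber criterion of Lim and Oh selects when it is minimized exactly. We consider a $p\times n$ matrix with $p/n\to\gamma\in(0,1]$, a known center, a rank-one signal with Gaussian loadings and scores, and iid errors for which the criterion is the negative log-likelihood. Signal strength is measured by the squared norm of the signal times the Fisher information. For every skewness and Huber parameter, the best rank-one fit agrees asymptotically with principal component analysis (PCA) of suitably scaled pseudo data once this strength exceeds $n$ by a fixed factor. For asymmetric Laplace errors and $\gamma<1$, the threshold $n$ is sharp, although the pseudo data already reveal the signal above $\sqrt{np}$. Below the threshold, the fit in this case copies one row and one column of the data and places a value of order $(np)^{1/3}$ at their intersection, while every observation is $O(\log n)$. We find the constant in this law.

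**Key Words:** Asymmetric Huber function; Cross approximation; High-dimensional data; Phase transition; Pseudo data; Skewed data.

## 1. INTRODUCTION

### 1.1 BACKGROUND

Consider a $p\times n$ data matrix

$$X=L+Z,$$

where $L$ has low rank and $Z=(e_{ij})$ is noise. Ordinary PCA estimates $L$ by least squares. For skewed errors, Lim and Oh (2016) replaced the square by weighted combinations of the functions

$$\rho_{\tau,c}(u)=|\tau-1(u<0)|\times\begin{cases}u^2/(2c),&|u|<c,\\ |u|-c/2,&|u|\ge c.\end{cases}$$

The case $c=0$ is the check loss of quantile regression. Following Cox (1983), they related their criterion to ordinary PCA of *pseudo data*, in which the derivative of the loss is applied to the errors. Their equivalence theorem assumes that the projection onto the loading space has a uniformly small diagonal, at a rate that requires $p\gg n$.

Much of the later theory builds a similar restriction into the estimator. Chen, Dolado, and Gonzalo (2021) and He et al. (2023) obtained rates for the check and Huber losses with strong factors and compact parameter sets. For weak signals, the closest work is Grant, Jagannath, and Ko (2025), which builds on Guionnet et al. (2023). For symmetric matrices, smooth losses, and coordinates confined to a compact set, they showed that likelihood maximization is equivalent to a Gaussian problem determined by a few information parameters.

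Spectral methods are well understood. PCA undergoes the phase transition of Baik, Ben Arous, and Péché (2005); see Benaych-Georges and Nadakuditi (2012) for rectangular matrices. An entrywise score transformation replaces the noise variance in this transition by the inverse Fisher information (Perry et al. 2018; Feldman 2023).

### 1.2 MOTIVATION AND MAIN IDEA

The criterion of Lim and Oh places no bound on the entries of the fit, and leverage is a known practical difficulty for $\ell_1$ factorizations (Croux et al. 2003). We therefore ask: when $p$ and $n$ are comparable, how strong must the signal be before the unrestricted minimizer agrees with PCA of the pseudo data, and what is the minimizer before that point? We study the favorable case in which the loss matches the error density.

The answer can be guessed by comparing two candidates. Let $p\le n$, and let the signal strength be $\theta^2n$. For $\theta>\gamma^{1/4}$, PCA of the pseudo data raises the log-likelihood by about $nV_\theta$, where

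$$V_\theta=\tfrac12(1+\theta^2)(1+\gamma/\theta^2)=1+\gamma+\frac{(\theta^2-1)(\theta^2-\gamma)}{2\theta^2}.\tag{1}$$

The second candidate copies one row and one column of $X$ and puts a large value $M$ at their intersection. Its other entries are then of order $1/M$. Since the loss grows linearly, the price is of order $|M|+np/M^2$, which can be as small as $(np)^{1/3}$. When $c=0$, the copied entries raise the log-likelihood by about $n+p$. By (1), the two candidates tie at $\theta=1$.

The main task is to rule out every other rank-one matrix, including mixtures of the two. We separate the largest rows and columns of a fit from the rest. A Gaussian comparison then reduces the problem to one-parameter regressions, which are controlled by an identity for log-concave location families.

## 2. RANK-ONE PCA BY MAXIMUM LIKELIHOOD

### 2.1 THE LOSS AND THE ERROR MODEL

The function $\rho_{\tau,c}$ is affine in $\tau$. For weights summing to one, the composite function $\sum_kw_k\rho_{\tau_k,c}$ therefore equals $\rho_{\tau,c}$ with $\tau=\sum_kw_k\tau_k$. With fixed weights common to all observations, it suffices to treat a single function.

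Fix $\tau\in(0,1)$ and $c\ge0$. Write $\rho=\rho_{\tau,c}$, $\psi=\rho'$, $\underline\tau=\min(\tau,1-\tau)$, and $\bar\tau=\max(\tau,1-\tau)$. The following model is assumed throughout.

- The errors are iid with density $f\propto e^{-\rho}$. Their Fisher information is $\sigma^2=E\psi(e)^2$, and $m_2=Ee^2$.
- The signal is $L=\theta\,ab^T/(\sigma\sqrt p)$ with fixed $\theta\ge0$. Here $a\sim N(0,I_p)$, $b\sim N(0,I_n)$, and $Z$ are independent.
- $p\le n$ and $p/n\to\gamma\in(0,1]$.

With $\|\cdot\|$ denoting the Frobenius norm, $\sigma^2\|L\|^2/n\to\theta^2$. The estimator is any

$$\hat G\in\arg\min_{\operatorname{rank}(G)\le1}\sum_{i,j}\rho(X_{ij}-G_{ij}).\tag{2}$$

### 2.2 EQUIVALENCE WITH PCA OF PSEUDO DATA

Define the pseudo data as $\tilde X=L+\psi(Z)/\sigma^2$, with $\psi$ applied entrywise. Lim and Oh use the multiplier $1/2$; the multiplier $1/\sigma^2$ matches the curvature of the criterion. Let $\tilde G$ be the least-square rank-one approximation of $\tilde X$.

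**Theorem 1.** *Let $c\ge0$, $\gamma\in(0,1]$, and $\theta>1$. Then $\|\hat G-\tilde G\|/\sqrt n\to0$ in probability. The squared cosines between the left and right singular vectors of $\hat G$ and the vectors $a$ and $b$ converge in probability to*

$$\frac{\theta^4-\gamma}{\theta^2(\theta^2+\gamma)}\quad\text{and}\quad\frac{\theta^4-\gamma}{\theta^2(\theta^2+1)}.\tag{3}$$

For $\tilde G$ itself, (3) holds whenever $\theta>\gamma^{1/4}$. The next result shows that the equivalence can fail in this larger range.

**Proposition 1.** *Let $c\ge0$ and $\theta>\gamma^{1/4}$, and suppose that $V_\theta<(1+\gamma)E\rho(e)$. Then $P(\|\hat G-\tilde G\|>\epsilon\sqrt n)\to1$ for some $\epsilon>0$.*

We have $E\rho(e)=1$ for $c=0$, and $E\rho(e)\to1$ as $c\to0$. By (1), the equivalence thus fails at any given $\theta\in(\gamma^{1/4},1)$ for all sufficiently small $c$. For $\gamma<1$, the constant 1 in Theorem 1 is the smallest that works for the whole family.

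### 2.3 THE FIT BELOW THE THRESHOLD

For $M\ne0$, let $K_{ij}(M)$ be the rank-one matrix that equals $M$ at $(i,j)$ and agrees with $X$ on the rest of row $i$ and column $j$. Its remaining entries are $X_{lj}X_{im}/M$. We call it a *cross*. The cross approximations of numerical linear algebra have this form with $M=X_{ij}$ (Goreinov, Tyrtyshnikov, and Zamarashkin 1997).

**Theorem 2.** *Let $c=0$, $\gamma\in(0,1)$, and $0\le\theta<1$. With probability tending to one, every minimizer of (2) is a cross $K_{ij}(\hat M)$. Moreover,*

$$|\hat M|\big/(\bar\tau\,m_2^2\,np)^{1/3}\to1\quad\text{in probability.}$$

*If $\tau\neq1/2$, then $\hat M$ has the sign of $\tau-1/2$ with probability tending to one.*

For $\tau=1/2$, this gives $|\hat M|\sim(32np)^{1/3}$. Under Theorem 2, both singular vectors of $\hat G$ lie within $O_P(n^{-1/6})$ of coordinate axes and are asymptotically orthogonal to the signal. Thus, for $c=0$, the limiting squared cosine of the loading vector jumps at $\theta=1$ from $0$ to $(1-\gamma)/(1+\gamma)$.

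The case $p>n$ follows by transposition. For asymmetric Laplace errors and any limiting aspect ratio other than one, the threshold for $\sigma^2\|L\|^2$ is therefore $\max(n,p)$ for maximum likelihood and $\sqrt{np}$ for the pseudo data. Proofs are given in the supplementary materials.

## 3. CONSEQUENCES FOR THE PRACTICAL ALGORITHM

The iteration of Lim and Oh decreases the criterion but need not reach its minimum. We make three remarks.

1. *One step can do better than the optimum.* Started from zero, with the center held fixed, the iteration applies PCA to $\psi(X)/2$. Given $L$, the matrix $\psi(X)-\sigma^2\tilde X$ has independent bounded entries with means $O(L_{ij}^2)$ and variances $O(|L_{ij}|)$. By the matrix Bernstein inequality, its operator norm is $o_P(\sqrt n)$. The first iterate therefore attains (3) for all $\theta>\gamma^{1/4}$, in line with Feldman (2023). For $c=0$ and $\gamma^{1/4}<\theta<1$, exact minimization loses this correlation entirely.

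2. *Fitted variance can mislead.* Under Theorem 2, the nonzero eigenvalue of $\hat G\hat G^T/n$ is of order $n^{1/3}$, even for pure noise. Under Theorem 1 it stays bounded.

3. *An entrywise bound restores the equivalence.* If (2) is restricted to $\max|G_{ij}|\le n^{-0.45}$, Lemmas 2 and 5 below give the conclusion of Theorem 1 for all $\theta>\gamma^{1/4}$.

## 4. CONCLUDING REMARKS

For asymmetric Laplace errors and $\gamma<1$, we have identified the rank-one maximum likelihood fit at every fixed signal strength except $\theta=1$. For $c>0$, Theorem 1 and Proposition 1 only bound the range of equivalence. We have not treated higher rank, an estimated center, data-driven weights, or errors that do not match the loss.

## SUPPLEMENTARY MATERIALS

### A.1 NOTATION AND TOOLS

The letters $C$ and $\kappa$ denote large and small positive constants that do not depend on $n$. "W.h.p." means with probability tending to one, and $\gamma_n=p/n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the largest absolute entry. A set used as a subscript means that entries outside it are replaced by zero. Put

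$$\ell(G)=\sum_{i,j}\{\rho(X_{ij})-\rho(X_{ij}-G_{ij})\},$$

so that $\hat G$ maximizes $\ell$. Define $\ell_0$ in the same way with $Z$ in place of $X$. Further, let

$$h(z)=E\{\rho(e-z)-\rho(e)\},\qquad H(G)=\sum_{i,j}h(G_{ij}),\qquad Q(G)=\sigma^2\langle\tilde X,G\rangle-\tfrac12\sigma^2\|G\|^2.$$

We have $E\psi(e)=0$ and $|\psi|\le\bar\tau$. The function $h''(z)=\int f(x+z)\,d\psi(x)$ is positive, bounded, and Lipschitz, with $h''(0)=\sigma^2$. Hence

$$h(z)\asymp\min(z^2,|z|),\qquad Ee^{\{\rho(e)-\rho(e-z)\}/2}\le e^{-\kappa h(z)}.\tag{A.1}$$

Indeed, the last expectation is a Hellinger affinity. It equals $1-\sigma^2z^2/8+o(z^2)$ near zero, is below one for $z\ne0$, and decays exponentially.

Besides the Hoeffding and Bernstein inequalities, symmetrization, and contraction, we use three standard results.

- *Functional Hoeffding inequality* (Wainwright 2019, Theorem 3.26). Let $V=\sup_t\sum_if_{t,i}(U_i)$ with independent $U_i$, where $f_{t,i}$ ranges over an interval of length $d_{t,i}$. Then $P(V>EV+s)\le\exp\{-s^2/(4\sup_t\sum_id_{t,i}^2)\}$.
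- *Sudakov–Fernique inequality* (Adler and Taylor 2007, Theorem 2.2.3). Of two Gaussian vectors with the same mean, the one with larger increment variances has the larger expected maximum.
- *Chevet's inequality* (Vershynin 2018, Theorem 8.7.1). For a matrix $N$ of independent random signs, $E\sup_{x\in A,z\in A'}x^TNz\le C\{w(A)\operatorname{rad}(A')+w(A')\operatorname{rad}(A)\}$, where $w$ is Gaussian width.

W.h.p., $|a|^2/p$ and $|b|^2/n$ are $1+o(1)$, the entries of $a$ and $b$ are $O(\sqrt{\log n})$, and $\|X\|_\infty\le C\log n$. Then $\|L\|\le C\sqrt n$, $\|L\|_\infty\le Cn^{-1/2}\log n$, and each row and column of $L$ has squared norm at most $C\log n$. Also, $\ell(\hat G)\ge0$ forces $\|\hat G\|_\infty\le n^3$.

Call $G=uv^T$ a *grid matrix* if the entries of $u$ and $v$ are nonzero multiples of $n^{-8}$ of modulus at most $n^2$. There are at most $e^{Cn\log n}$ such pairs $(u,v)$. Rounding balanced factors of $\hat G$ gives a grid matrix $G$ with

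$$\|G-\hat G\|_\infty\le n^{-6},\qquad \ell(G)\ge\ell(\hat G)-1.\tag{A.2}$$

Let $k=\lceil n^{0.95}\rceil$. For a grid matrix, let $I$ and $J$ index the $k$ largest absolute entries of $u$ and $v$, and put $B=I^c\times J^c$.

### A.2 A ONE-PARAMETER REGRESSION

Let $w\in\mathbb R^k$ and $\omega>0$. Let $e_1,\dots,e_k\sim f$ and $W\sim N(0,1)$ be independent, and put

$$g(\xi)=\sum_i\{\rho(e_i)-\rho(e_i-w_i\xi)\}+\omega W\xi,\qquad\Lambda(\xi)=g(\xi)-\omega^2\xi^2/2.$$

Let $\hat\xi$ maximize $\Lambda$, and define

$$Y=g(\hat\xi),\quad\zeta=\omega\hat\xi,\quad Y^*=\max_\xi\{g(\xi)-\omega^2\xi^2/4\},\quad\eta=E\zeta^2,\quad\delta=1-EY^*.$$

These five quantities are unchanged when $(w,\omega)$ is rescaled.

**Lemma 1.** *Normalize $|w|^2+\omega^2=1$. The following hold with constants independent of $k$, $w$, and $\omega$.*

*(a) $g(\xi)\le Y-\zeta^2+\zeta\omega\xi$ for all $\xi$. Also $\zeta^2\le Y$, $0\le Y^*\le Y$, $EY\le1$, and $Ee^{Y/4}\le2$.*

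*(b) $\omega^2\le\eta\le\min(C\omega^2,\,1-\kappa|w|^2)$.*

*(c) If $c=0$, then $\delta\ge\kappa\min(|w|^2,\,1-\|w\|_\infty^2)$.*

*Proof.* (a) The number $\omega^2\hat\xi$ is a supergradient of the concave function $g$ at $\hat\xi$, which gives the first inequality. Taking $\xi=0$ gives $\zeta^2\le Y$. Since $\zeta\omega\xi-\omega^2\xi^2/4\le\zeta^2$, we also get $Y^*\le Y$.

The vector $\mathbf e=(e_1,\dots,e_k,W)$ has density proportional to $e^{-\Phi}$, where $\Phi(\mathbf e)=\sum\rho(e_i)+W^2/2$. With $\mathbf w=(w,\omega)$, we have $\Lambda(\xi)=\Phi(\mathbf e)-\Phi(\mathbf e-\xi\mathbf w)$. Let $\mathbf e_*$ minimize $\Phi$ on the line $\mathbf e+\mathbb R\mathbf w$. Given this line, $\hat\xi$ has density proportional to $e^{-\phi}$, where $\phi(x)=\Phi(\mathbf e_*+x\mathbf w)-\Phi(\mathbf e_*)$. Since $\phi'(\hat\xi)=g'(0)$, integration by parts gives

$$E\{\hat\xi g'(0)\}=1.\tag{A.3}$$

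Concavity gives $Y\le\hat\xi g'(0)$, so $EY\le1$. This step is a form of the entropy bound for log-concave densities (Bobkov and Madiman 2011). Finally, $Y/2\le Y-\zeta^2/2=\phi(\hat\xi)$ and $\phi(x)/2\ge\phi(x/2)$, so $Ee^{Y/4}\le2$.

For (b) and (c) we need lower bounds on $1-EY$. The case $w=0$ is immediate, so assume $|w_1|=\|w\|_\infty>0$. By (A.3), $1-EY=\sum_iE\Delta_i(\hat\xi)$, where

$$\Delta_i(x)=\rho(e_i-w_ix)-\rho(e_i)+\psi(e_i)w_ix.$$

This function is convex and nonnegative, vanishes at zero, and has mean $h(w_ix)$. Let $\Lambda_i$ be $\Lambda$ without its $i$th summand. If $\operatorname{sign}(x)\Lambda_i'(x)>\bar\tau|w_i|$, then $\hat\xi/x\ge1$. That event is independent of $e_i$, so

$$E\Delta_i(\hat\xi)\ge h(w_ix)\,P\{\operatorname{sign}(x)\Lambda_i'(x)>\bar\tau|w_i|\}.$$

Suppose first that $\omega\ge\omega_0>0$, and take $x=1$. The variable $\Lambda_i'(1)-\omega W$ has bounded second moment and is independent of $W$. The probability is thus at least $\kappa(\omega_0)$.

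For arbitrary $\omega$ and $i\ge2$, write $\Lambda_i'(x)=w_1\psi(e_1-w_1x)+S$ with $|x|\le1$. Choose the sign of $x$ so that the first term equals $\operatorname{sign}(x)\bar\tau|w_1|$ with probability at least $\kappa$. Put $s^2=1-w_1^2-w_i^2$. The independent term $S$ has variance of order $s^2$, fourth central moment at most $Cs^4$, and $|ES|\le C|x|s^2$. By the Paley–Zygmund inequality, $P\{\operatorname{sign}(x)S>0\}\ge\kappa$ when $|x|$ is a small constant. We have shown that

$$1-EY\ge\kappa\sum_{i\ge2}w_i^2,\qquad\text{and}\qquad1-EY\ge\kappa(\omega_0)|w|^2\ \text{ if }\omega\ge\omega_0.\tag{A.4}$$

(b) Since $Eg'(0)^2\le1$, (A.3) gives $E\hat\xi^2\ge1$. If $\hat\xi/x\ge1$, then $\Lambda(x)\ge0$, which by (A.1) has probability at most $e^{-\kappa\min(x^2,|x|)}$. Hence $E\hat\xi^2\le C$, and $\omega^2\le\eta\le C\omega^2$. The remaining bound is clear if $C\omega^2\le1/2$. Otherwise it follows from $\eta\le EY$ and (A.4).

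(c) We have $\delta=(1-EY)+E(Y-Y^*)$. By (A.4), we may assume that $1-w_1^2$ is below a small constant. Condition on $e_1\in[1,2]$ and put $x=e_1/w_1$. Then $\Lambda_1'(x)$ has second moment at most $C(1-w_1^2)$. With conditional probability at least $1/2$, both $\Lambda_1'(x)$ and $\Lambda_1'(x)+\omega^2x/2$ are therefore smaller than $\underline\tau|w_1|$ in modulus.

On this event, the corner of the first summand makes $x$ the maximizer of both $\Lambda(\xi)$ and $g(\xi)-\omega^2\xi^2/4$. So $Y-Y^*=\omega^2x^2/4\ge\omega^2/4$. Together with (A.4), this gives $\delta\ge\kappa(1-w_1^2)$. ∎

### A.3 A BOUND FOR ALL RANK-ONE FITS

**Lemma 2.** *W.h.p., every grid matrix with $\ell(G)\ge-1$ satisfies $H(G)\le Cn\log n$, $\|G_B\|^2\le Cn\log n$, $\|G_B\|_\infty\le n^{-2/5}$, and*

$$\ell(G)\le\ell_0(G_{I\times J^c})+\ell_0(G_{I^c\times J})+Q(G_B)+n^{0.98}.\tag{A.5}$$

*W.h.p., we also have $|\ell(G)-Q(G)|\le n^{0.9}$ for every grid matrix with $\|G\|_\infty\le n^{-2/5}$ and $\|G\|^2\le n\log^2n$.*

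*Proof.* Condition on $a$ and $b$. Let $F=G_S$ range over restrictions of grid matrices to product sets $S$. There are at most $e^{Cn\log n}$ of these, and at most $e^{Ck\log n}$ when $S$ is $k\times k$. By (A.1), Markov's inequality, and a union bound,

$$\ell_0(F)\le-\kappa H(F)+Cn\log n,\qquad\ell_0(G_{I\times J})\le Ck\log n.$$

The summands of $\ell(F)-\ell_0(F)$ are bounded by $2|L_{ij}|$, and their means by $C|L_{ij}|\min(|F_{ij}|,1)$. Hoeffding's inequality gives, uniformly,

$$|\ell(F)-\ell_0(F)|\le C\|L_S\|\{H(F)+n\log n\}^{1/2}.$$

Taking $F=G$ yields $H(G)\le Cn\log n$. On each of the three blocks other than $B$ we have $\|L_S\|^2\le Ck\log n$, so replacing $\ell$ by $\ell_0$ there costs $O(n^{0.975}\log n)$.

All $k^2$ entries of $G_{I\times J}$ have modulus at least $z=\|G_B\|_\infty$. Hence $k^2\min(z^2,z)\le Cn\log n$. This gives $z\le n^{-2/5}$, and then $\|G_B\|^2\le CH(G)$.

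Finally, suppose that $\|F\|_\infty\le n^{-2/5}$ and $\|F\|^2\le n\log^2n$. The summands of $\ell(F)-\langle\psi(Z),F\rangle$ are

$$\int_0^{F_{ij}}\{\psi(e_{ij}+L_{ij}-s)-\psi(e_{ij})\}\,ds.$$

They are bounded by $|F_{ij}|$ and have variances at most $Cn^{-2/5}F_{ij}^2$. Their means are $\sigma^2(L_{ij}F_{ij}-F_{ij}^2/2)+O(|F_{ij}|^3+|L_{ij}|^3)$. Bernstein's inequality and a union bound give $|\ell(F)-Q(F)|\le n^{0.9}$. Adding the four blocks proves (A.5). ∎

Concavity gives $\ell_0(F)\le\langle\psi(Z),F\rangle$, and w.h.p. $\psi(Z)$ has operator norm at most $C\sqrt n$. Thus (A.5) implies

$$\ell(G)\le Q(G_B)+C\sqrt n\,\|G-G_B\|+n^{0.98}.\tag{A.6}$$

For a grid matrix, put $r=|u_{I^c}|$, $r'=|v_{J^c}|$, and

$$T=\frac{\sigma rr'}{\sqrt n},\qquad\mu=\frac{a^Tu_{I^c}}{r\sqrt p},\qquad\nu=\frac{b^Tv_{J^c}}{r'\sqrt n}.$$

Given multipliers $y$ and $y'$, let $R=(T^2+y^2)^{1/2}$ and $R'=(T^2/\gamma_n+y'^2)^{1/2}$. Let $(\eta,\delta)$ be the quantities of Section A.2 for $(w,\omega)=(u_I,R\sqrt n/r')$, and let $(\eta',\delta')$ be those for $(v_J,R'\sqrt p/r)$. Define

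$$\Gamma=\min\{1-\eta+R\sqrt\eta,\ 1-\delta+R^2/4\},$$

and define $\Gamma'$ likewise from the primed quantities. Put $\epsilon_n=n^{-1/200}$.

**Lemma 3.** *W.h.p., for all grid matrices with $\ell(G)\ge-1$ and all $y,y'\in n^{-1}\mathbb Z\cap[-\log n,\log n]$,*

$$\ell(G)/n\le\Gamma-y\nu+\gamma_n(\Gamma'-y'\mu)+\theta T\mu\nu-T^2/2+\epsilon_n.\tag{A.7}$$

*Proof.* Fix $(I,J,u_I,v_J,r,r',y,y')$ with $r^2r'^2\le Cn\log n$. There are at most $e^{Ck\log n}$ choices. Let $\mathcal T$ consist of the pairs $(x,z)$ with grid entries on $I^c$ and $J^c$, and zeros elsewhere, such that $|x|=r$, $|z|=r'$, and $\|xz^T\|_\infty\le n^{-2/5}$. Put

$$V=\max_{\mathcal T}\Big\{x^T\psi(Z)z+\ell_0(u_Iz^T)+\ell_0(xv_J^T)+\frac{y\sqrt n}{r'}b^Tz+\frac{y'\sqrt p}{r}a^Tx\Big\}.$$

By Lemma 2, it suffices to show that $V\le n\Gamma+p\Gamma'+Cn^{0.99}\log n$ outside an event of probability $\exp(-\kappa n^{0.96}/\log n)$.

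Let $\mathcal H$ be generated by $a$, $b$, and the errors outside $B$. Only the first term of $V$ involves the errors in $B$. The functional Hoeffding inequality gives $V\le E(V\mid\mathcal H)+n^{0.98}$ with the required probability.

Next replace $\psi(Z)$ on $B$ by independent $N(0,\sigma^2)$ entries, using the Lindeberg argument of Chatterjee (2005). The soft maximum $\lambda^{-1}\log\sum_{\mathcal T}e^{\lambda(\cdot)}$ is within $Cn\log n/\lambda$ of the maximum. Its third derivative in each entry is at most $C\lambda^2n^{-6/5}$. With $\lambda=n^{1/15}$, the $O(n^2)$ replacements change $E(V\mid\mathcal H)$ by $O(n^{14/15}\log n)$.

Now replace the Gaussian bilinear term by $\sigma rN_1^Tz+\sigma r'N_2^Tx$, where $N_1$ and $N_2$ are independent standard Gaussian vectors. The increment variance between $(x,z)$ and $(\tilde x,\tilde z)$ increases by

$$2\sigma^2(r^2-x^T\tilde x)(r'^2-z^T\tilde z)\ge0.$$

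By the Sudakov–Fernique inequality, the conditional expectation does not decrease. Montanari and Richard (2016) used a comparison of this kind for constrained PCA.

The terms containing $z$ now form a sum $\sum_{j\notin J}g_j(z_j)$. The $g_j$ are independent copies of $g$ with $w=u_I$, $\omega=R\sqrt n/r'$, and $\omega W_j=\sigma rN_{1j}+y\sqrt n\,b_j/r'$. Since $\omega|z|=R\sqrt n$, Lemma 1(a) bounds this sum by

$$\min\Big\{\sum_j(Y_j-\zeta_j^2)+R\sqrt n\Big(\sum_j\zeta_j^2\Big)^{1/2},\ \sum_jY_j^*+\frac{nR^2}4\Big\}.$$

Take expectations given $\mathcal H$ and apply Jensen's inequality. Each of the three resulting sums has iid terms, which are uniformly subexponential by Lemma 1(a). By Bernstein's inequality, each is within $n^{0.98}$ of its mean with the required probability. Since $R\le C\log n$, we obtain the bound $n\Gamma+Cn^{0.99}\log n$. The terms containing $x$ are treated in the same way. ∎

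For bounded $t,t'\ge1$, take $y$ and $y'$ nearest to $2t\nu$ and $2t'\mu$. Using $R\sqrt\eta\le t\eta+R^2/(4t)$ and its primed analog in (A.7) gives

$$\ell(G)/n\le U(t,t')-(t-1)(1-\eta)-\gamma_n(t'-1)(1-\eta')+2\epsilon_n,\tag{A.8}$$

where

$$U(t,t')=t(1-\nu^2)+t'\gamma_n(1-\mu^2)+\frac{T^2}4\Big(\frac1t+\frac1{t'}-2\Big)+\theta T\mu\nu.$$

### A.4 THE TWO CANDIDATES

Fix a cell $(i,j)$ and a rank-one matrix $G$ with $M=G_{ij}\ne0$. Let $x$ and $z$ be column $j$ and row $i$ of $G$, with their common entry set to zero. Define $x_0$ and $z_0$ in the same way from $X$. Put

$$D=|x-x_0|_1+|z-z_0|_1,\qquad G'=xz^T/M,\qquad\varepsilon=(\log n)^{-3}.$$

Call $G$ *pivoted* at $(i,j)$ if $|x|,|z|\le\varepsilon|M|$.

Let $S_{ij}$ be the sum of $\rho(X_{lm})$ over row $i$ and column $j$. Standard tail bounds give, w.h.p. and uniformly in $(i,j)$,

$$|x_0|^2/p\to m_2,\quad|z_0|^2/n\to m_2,\quad|a^Tx_0|\le C\sqrt n\log n,\quad S_{ij}=(n+p)E\rho(e)+O(\sqrt n\log n).$$

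**Lemma 4.** *W.h.p., every pivoted $G$ with $|M|\le n^3$ satisfies*

$$|\ell(G')+H(G')|\le C\{H(G')+D+\sqrt n\}/\log n.$$

*Proof.* The case $|M|<1/n$ is trivial. Fix $(i,j)$ and condition on $a,b,x_0,z_0$. Since $h''$ is bounded and Lipschitz,

$$|E\ell(G')+H(G')|\le\sigma^2|\langle L,G'\rangle|+C\|L\|_\infty\{H(G')+\|L\|\,\|G'\|\}.$$

Here $\|G'\|\le C\varepsilon(\sqrt n+D)$ and $|\langle L,G'\rangle|\le C\varepsilon|a^Tx|\le C\varepsilon(\sqrt n+D)\log n$. This controls the mean.

For the fluctuation, restrict to $M_0\le|M|\le2M_0$ and $D\le D_0$, with $M_0$ and $D_0\ge1$ dyadic. Then $M_0G'$ is a product of vectors from two sets of radius at most $2\varepsilon M_0$ and Gaussian width at most $C(\sqrt n+D_0\sqrt{\log n})$. Symmetrization, contraction, and Chevet's inequality give

$$E\sup|\ell(G')-E\ell(G')|\le C\varepsilon(\sqrt n+D_0)\sqrt{\log n}.$$

By the functional Hoeffding inequality, the supremum obeys the same bound, with a larger constant, with probability at least $1-n^{-3}$. A union bound over the $O(n^2\log^2n)$ choices of $(i,j,M_0,D_0)$ completes the proof. ∎

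A cross with $|M|\asymp n^{2/3}$ is pivoted and has $D=0$. The entries of its $G'$ tend to zero uniformly. Lemma 4 therefore gives

$$\ell\{K_{ij}(M)\}=(n+p)E\rho(e)-\Pi(M)+o(n^{2/3}),\qquad\Pi(M)=\rho(-M)+\frac{\sigma^2m_2^2np}{2M^2}.\tag{A.9}$$

**Lemma 5.** *Let $\theta>\gamma^{1/4}$. W.h.p., $Q(\tilde G)=nV_\theta+o(n)$, and every rank-one $G$ satisfies*

$$Q(G)\le Q(\tilde G)-\kappa\|G-\tilde G\|^2.$$

*W.h.p., there is also a grid matrix $G^\circ$ with $\|G^\circ-\tilde G\|=o(\sqrt n)$, $\|G^\circ\|_\infty\le Cn^{-1/2}\log n$, and $\ell(G^\circ)=nV_\theta+o(n)$.*

*Proof.* Write $\sigma\tilde X/\sqrt n=\theta\bar a\bar b^T+N$, where $\bar a=a/\sqrt p$, $\bar b=b/\sqrt n$, and $N=\psi(Z)/(\sigma\sqrt n)$. The matrix $N$ obeys the Marchenko–Pastur law, and its operator norm tends to $1+\sqrt\gamma$. Theorems 2.8 and 2.9 of Benaych-Georges and Nadakuditi (2012), evaluated as in their Section 3.1, apply. They show that the two largest singular values satisfy $s_1^2\to2V_\theta$ and $s_2\to1+\sqrt\gamma<\lim s_1$, and that the leading singular vectors $\tilde u,\tilde v$ have the squared cosines (3). This gives the value of $Q(\tilde G)$.

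Suppose that the singular vectors of $G$ make angles $\varphi,\varphi'$ with $\tilde u,\tilde v$. Then

$$2\langle\tilde X-\tilde G,G\rangle\le2(s_2/s_1)\|\tilde G\|\|G\|\sin\varphi\sin\varphi'\le(s_2/s_1)\|G-\tilde G\|^2.$$

Since $2\{Q(\tilde G)-Q(G)\}/\sigma^2=\|G-\tilde G\|^2-2\langle\tilde X-\tilde G,G\rangle$, the stated inequality follows.

Let $\mathcal N$ be the symmetric dilation of $N$. The singular vector equations read

$$(\tilde u,\tilde v)=\theta(s_1-\mathcal N)^{-1}\{(\bar b^T\tilde v)(\bar a,0)+(\bar a^T\tilde u)(0,\bar b)\}.$$

Replacing $s_1$ by its limit $s$ changes this vector by $o(1)$. Given $Z$, the vectors $(s-\mathcal N)^{-1}(\bar a,0)$ and $(s-\mathcal N)^{-1}(0,\bar b)$ are centered Gaussian with coordinate variances $O(1/n)$. Their entries are thus $O(\sqrt{\log n/n})$ w.h.p. Using the modified singular vectors and rounding to the grid gives $G^\circ$. Finally, $Q(G^\circ)=Q(\tilde G)+o(n)$, and Lemma 2 gives the value of $\ell(G^\circ)$. ∎

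### A.5 PROOFS OF THEOREM 1 AND PROPOSITION 1

From now on we argue along an arbitrary sequence of outcomes for which the preceding estimates hold. The letter $G$ denotes the grid matrix in (A.2).

*Proof of Theorem 1.* By Lemma 5, $\ell(G)\ge nV_\theta-o(n)$. Taking $t=t'=2$ in (A.8) shows that $T$ is bounded. Within any subsequence, pass to a further one on which $T,\mu,\nu$ converge. Use the same letters, and $U$, for the limits. Then $U(t,t')\ge V_\theta$ for all $t,t'\ge1$. Put $\beta=\{\gamma(1-\mu^2)\}^{1/2}$.

If $T\le2\beta$, maximizing over $\nu$ gives

$$U(1,1)\le1+\gamma+\gamma\mu^2\{\theta^2(1-\mu^2)-1\}\le1+\gamma+\frac{\gamma(\theta^2-1)^2}{4\theta^2}.$$

By (1) this is less than $V_\theta$. Hence $T>2\beta$.

Now take $t=(1+\theta^2)/2>1$, so that $V_\theta=t+t\gamma/\theta^2$. Maximizing over $\nu$ gives

$$U(t,t')\le t-\frac{\theta^2T^2\beta^2}{4t\gamma}+t'\beta^2+\frac{T^2}{4t'}.$$

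If $\beta=0$, this is less than $V_\theta$ for large $t'$. So $\beta>0$, and we may take $t'=T/(2\beta)>1$. The right side becomes $t+T\beta-\theta^2T^2\beta^2/(4t\gamma)$, which is at most $V_\theta$.

For these $t$ and $t'$, (A.8) forces $\eta,\eta'\to1$. Since $R$ and $R'$ are bounded, Lemma 1(b) shows that $\|G_{I\times J^c}\|=|u_I|r'$ and $\|G_{I^c\times J}\|=|v_J|r$ are $o(\sqrt n)$. Since $T>0$,

$$\|G_{I\times J}\|=\|G_{I\times J^c}\|\,\|G_{I^c\times J}\|/\|G_B\|=o(\sqrt n).$$

Thus $\|G-G_B\|=o(\sqrt n)$, and (A.6) gives $Q(G_B)\ge Q(\tilde G)-o(n)$. By Lemma 5, $\|G_B-\tilde G\|=o(\sqrt n)$. This proves the equivalence, and the limits (3) carry over from $\tilde G$. ∎

*Proof of Proposition 1.* Suppose that $\|\hat G-\tilde G\|\le\epsilon\sqrt n$. Any $k$ rows and $k$ columns of $G^\circ$ have norm $o(\sqrt n)$, so $\|G-G_B\|\le2\epsilon\sqrt n$ for large $n$. By (A.6) and Lemma 5, $\ell(\hat G)\le n(V_\theta+C\epsilon)$. For small $\epsilon$, the cross in (A.9) does better, a contradiction. ∎

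### A.6 PROOF OF THEOREM 2

Here $E\rho(e)=1$ and $\sigma^2=\underline\tau\bar\tau$. By (A.9), $\ell(\hat G)\ge n+p-O(n^{2/3})$.

*Step 1: the minimizer is pivoted.* Take $t=1$ and $t'=1/(1-\theta\mu^2)$ in (A.8). Since $t'(1-\mu^2)\le1-(1-\theta)\mu^2$,

$$\ell(G)/n\le1+\gamma_n-(1-\theta)(\nu^2+\gamma_n\mu^2)-\theta(\nu-T\mu/2)^2+2\epsilon_n.$$

Hence $\mu^2,\nu^2\le C\epsilon_n$. By Lemma 2, $T|\mu\nu|\le C\epsilon_n\log n$.

Next take $y=y'=0$ in (A.7). The pairs $(w,\omega)$ are now $(u_I,\sigma r)$ and $(v_J,\sigma r')$, and

$$\ell(G)/n\le1+\gamma_n-\max\{\delta,(\sqrt\eta-T/2)^2\}-\max\{\gamma_n\delta',(\sqrt{\gamma_n\eta'}-T/2)^2\}+C\epsilon_n\log n.$$

It follows that $\delta,\delta'\le C\epsilon_n\log n$ and $\eta-\gamma_n\eta'\to0$.

By Lemma 1(b) and (c), each normalized pair is of one of two types:

- $|w|^2\le C\epsilon_n\log n$, and its value of $\eta$ is $1-o(1)$;
- $1-\|w\|_\infty^2\le C\epsilon_n\log n$, and its value of $\eta$ is $o(1)$.

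Since $0<\gamma<1$, the relation $\eta-\gamma_n\eta'\to0$ forces both pairs to be of the second type. So, for some $i$ and $j$,

$$\sum_{l\ne i}u_l^2\le C\epsilon_n(\log n)u_i^2,\qquad\sum_{m\ne j}v_m^2\le C\epsilon_n(\log n)v_j^2.$$

Also $|G_{ij}|\ge1/n$, because $\ell(G)\ge n$. By (A.2), $\hat G$ is pivoted at $(i,j)$.

*Step 2: the size of the pivot.* Apply the notation of Section A.4 to $\hat G$. Since $\rho(s)\ge\underline\tau|s|$, Lemma 4 gives

$$\ell(\hat G)\le n+p-\rho(-M)-\underline\tau D/2-\{1-o(1)\}H(G')+O(\sqrt n\log n).$$

Thus $|M|$, $D$, and $H(G')$ are $O(n^{2/3})$. All but $O(n^{2/3}\log n)$ entries of $x$ and $z$ are then within $1/\log n$ of the corresponding entries of $x_0$ and $z_0$. These entries are $O(\log n)$, and their sums of squares are $\{1+o(1)\}m_2p$ and $\{1+o(1)\}m_2n$.

In particular, $|M|\ge|z|\ge\kappa\sqrt n$, so the associated entries of $G'$ tend to zero uniformly. Summing $h$ over them gives $H(G')\ge\{1-o(1)\}\sigma^2m_2^2np/(2M^2)$. Comparison with (A.9) now yields

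$$\Pi(M)+\underline\tau D/2\le\min\Pi+o(n^{2/3}).$$

The minimum of $\Pi$ is attained when $|M|^3=\bar\tau m_2^2np$ and the sign of $M$ makes $\rho(-M)=\underline\tau|M|$. This proves the claims about $\hat M$. It also shows that $D=o(n^{2/3})$.

*Step 3: exact interpolation.* Fix $l\ne i$. With $z$ and $M$ held fixed, $x_l$ minimizes the convex function

$$s\mapsto\rho(X_{lj}-s)+\sum_{m\ne j}\rho(X_{lm}-sz_m/M).$$

The first term has a corner at $s=X_{lj}$. This point is the unique minimizer if

$$\Big|\sum_{m\ne j}\psi_mz_m\Big|<\underline\tau|M|\quad\text{for all choices of }\psi_m\in\partial\rho(X_{lm}-X_{lj}z_m/M).$$

Replacing the factors $z_m$ by $X_{im}$ changes the sum by at most $D$. Further, $\psi_m=\psi(e_{lm})$ unless $|z_m-X_{im}|>\log^2n$ or $|e_{lm}|\le Cn^{-1/2}\log n$. W.h.p., for every $l$, there are at most $D/\log^2n+C\sqrt n\log n$ such indices, and each contributes $O(\log n)$. Finally, Hoeffding's inequality gives $\sum_{m\ne j}\psi(e_{lm})X_{im}=O(\sqrt n\log n)$ w.h.p., uniformly in $j$ and $l\ne i$.

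The sum is therefore $o(n^{2/3})$, and $x_l=X_{lj}$. The same argument applies to $z$. Hence $\hat G=K_{ij}(M)$. ∎
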